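# Consensus or Fragmentation with Multiple Opinion Leaders: Counting Opinion Clusters on Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who follow several opinion leaders usually end in opinion clusters instead of a consensus. We count these clusters on static undirected networks, where a cluster is a set of agents with exactly the same limit.

First, let the links among $N$ agents be independent, each with variance at least $CL\log N/N$, where $C$ is an absolute constant and $CL\log N\le N^{1/12}$. This covers sparse Erdős–Rényi graphs and slight random perturbations of any graph. With probability at least $1-N^{-L}$, every non-constant function that is harmonic outside $\ell$ agents, $2\le\ell\le L$, takes at least $N+2-\ell$ values. This bound is attained. Hence, with unrestricted confidence, agents holding probabilistic opinions, or Dempster–Shafer opinions with positive singleton masses, either reach a consensus or form at least $N+2-\ell$ clusters.

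Second, we determine the effect of bounded confidence on Erdős–Rényi graphs with $Np(1-p)\gg\log N$. We assume a fixed number $L$ of leaders with generic probabilistic opinions, and i.i.d. followers who would cohere in the mean-field limit without leaders. The followers then move together along the mean shift flow of the leaders' opinions. With high probability there are exactly $L+1$, $L$, or $N$ clusters, according as this flow ends within the confidence bound of zero, one, or several leaders.

## I. Introduction

***Motivation.*** Dabarera, Premaratne, Murthi, and Sarkar [1] model opinions by Dempster–Shafer theoretic (DST) bodies of evidence. Their followers update receptively, their leaders update cautiously, and all agents ignore opinions beyond a bound of confidence $\varepsilon$. They ask how consensus and cluster formation depend on the leaders and on $\varepsilon$.

Their theorems assume properties of the confidence graph along the whole trajectory. For two leaders, they show that the followers form a cluster if all of them weigh the leaders in the same proportion. The dependence on $\varepsilon$ is explored by simulation, including on Erdős–Rényi (ER) graphs. This leaves two questions. How many clusters does a typical network produce? Can the outcome be predicted from the initial opinions and $\varepsilon$?

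***Previous Work.*** Chazelle and Wang [3] proved that the Hegselmann–Krause model [2] with immobile agents converges, but this does not identify the limit. The pull of immobile agents on a population is studied in [4], [5].

Without bounded confidence, the limiting opinions form a harmonic function, or electrical potential [6], [7]. Acemoğlu et al. [6] showed that on rapidly mixing networks most agents have *approximately* equal expected opinions. The clusters of [1] are defined by *exact* equality, which such estimates cannot decide.

Exact equality is a singularity question for a random Laplacian. Following Huang [8] and Mészáros [9], we count kernel vectors modulo a prime. We need primes much larger than $N$. Such primes were treated for dense symmetric matrices in [10] and for dense Laplacians in [11]. The real-variable results of [12] also concern dense Laplacians. To reach logarithmic degrees, we combine correlation rounding [13], [14] with an entropy inequality (Lemma 3), whose proof uses Halász's idea of adding Fourier level sets [15].

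***Contributions.***

**(1)** On networks with enough independent noise, and for up to $L$ leaders, every equilibrium other than a consensus satisfies
$$\#\text{leaders}+\#\text{clusters}\ \ge\ N+2$$
when confidence is unrestricted (Theorem 1). This holds simultaneously for all placements and opinions of the leaders. For fixed $L$, the noise level is optimal up to a constant factor.

**(2)** The same dichotomy holds when all agents, including the leaders, have general DST opinions with positive singleton masses (Corollary 1).

**(3)** For cohesive followers and generic probabilistic leaders on ER graphs with $Np(1-p)\gg\log N$, we find the limiting trajectory and the exact number of clusters under bounded confidence (Theorem 2). The hypotheses concern only the initial data.

**(4)** For one and two leaders, the thresholds in $\varepsilon$ are explicit (Corollaries 2 and 3).

***Organization of Paper.*** Section II gives background and Section III the model. Section IV counts clusters. Section V treats bounded confidence. Section VI discusses sharpness and scope.

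## II. Preliminaries

Logarithms are natural, and w.h.p. means with probability tending to $1$ as $N\to\infty$.

***Relevant Notions from DS Theory.*** Fix a finite frame $\Theta$ with $|\Theta|\ge2$. An *opinion* is a mass assignment $m$, i.e., a probability vector indexed by the non-empty subsets of $\Theta$. Put $\mathrm{Bl}(B)=\sum_{A\subseteq B}m(A)$ and $\mathrm{Pl}(B)=1-\mathrm{Bl}(\Theta\setminus B)$. Let $\omega(m)$ be the total mass of the non-singletons. If $\omega(m)=0$, the opinion is *probabilistic*, i.e., a probability mass function (p.m.f.).

For $\mathrm{Bl}(A)>0$, the Fagin–Halpern conditional
$$\mathrm{Bl}(B|A)=\frac{\mathrm{Bl}(A\cap B)}{\mathrm{Bl}(A\cap B)+\mathrm{Pl}(A\setminus B)}$$
is a belief function [17]. Its mass assignment is written $m(\cdot|A)$. Conditioning on a singleton gives the unit mass on that singleton, and we keep this convention when the singleton has mass zero.

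As in [1], we use Jousselme's distance. It comes from a Euclidean norm $\|\cdot\|$ [18], and any two opinions are at distance at most $1$. On p.m.f.s it is the $\ell_2$ distance divided by $\sqrt2$.

***Relevant Notions from Graph Theory.*** Let $\mathcal G$ be an undirected graph on $V=\{1,\dots,N\}$, with link indicators $a_{ij}$. Its Laplacian is $(\Delta v)_i=\sum_ja_{ij}(v_i-v_j)$. A function $v$ is *harmonic* at $i$ if $(\Delta v)_i=0$.

**Definition 1 (Noisy Network).** A random graph is *$\beta$-noisy* if the $a_{ij}$, $i<j$, are independent and each has variance at least $\beta$.

The ER graph $\mathcal G(N,p)$ is $p(1-p)$-noisy. So is the graph obtained from any fixed graph by flipping each pair independently with probability $p$.

***Relevant Notions from Information Theory and Additive Combinatorics.*** We write $\mathsf H$ for Shannon entropy. Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$. We use Kneser's theorem [19] in the following form. Let $P$ be a non-empty subset of a finite abelian group. If the $T$-fold sumset $TP$ is invariant under no non-zero translation, then $|TP|\ge T(|P|-1)+1$.

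## III. DST Modeling of Opinion Dynamics

### A. Bounded Confidence

The agents are divided into leaders $V_L$ and followers $V_F$. Agent $i$ holds the opinion $m_{i,k}$ at time $k$, and it *hears* the agents in
$$\mathcal N_{i,k}=\{j:\ a_{ij}=1,\ \|m_{i,k}-m_{j,k}\|\le\varepsilon\}.$$
Here $\varepsilon>0$. Confidence is unrestricted when $\varepsilon\ge1$.

Throughout, all initial opinions lie in a set $\mathcal K$. This is either the set of opinions giving every singleton mass at least some $\sigma>0$, or the set of all p.m.f.s. In the latter case we put $\sigma=1$ in the estimates below.

### B. Opinion Updating and Cluster Formation

Let $\mathcal C(m,m')=\sum_{A:\,m(A)>0}m(A)\,m'(\cdot|A)$, and fix $\alpha\in(0,1)$.

**Definition 2 (Conditional Update Equation [1]).** An agent who hears nobody keeps its opinion. Otherwise
$$m_{i,k+1}=\alpha m_{i,k}+\frac{1-\alpha}{|\mathcal N_{i,k}|}\sum_{j\in\mathcal N_{i,k}}\begin{cases}\mathcal C(m_{j,k},m_{j,k}),& i\in V_F\ \text{(receptive)},\\ \mathcal C(m_{i,k},m_{j,k}),& i\in V_L\ \text{(cautious)}.\end{cases}$$
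An *opinion cluster* is a maximal set of agents with a common limit. A *consensus* is a single cluster.

If $m$ is a p.m.f., then $\mathcal C(m,m')=m$. So probabilistic leaders never move, and probabilistic followers take averages.

**Lemma 1.** The map $\mathcal C:\mathcal K^2\to\mathcal K$ is continuous, and
$$\omega(\mathcal C(m,m'))\le(1-\sigma)\,\omega(m),\qquad\|\mathcal C(m,m')-m\|\le\omega(m).$$

*Proof.* This is clear for p.m.f.s. Otherwise, the denominators of the conditionals are at least $\mathrm{Bl}'(A)\ge\sigma$, which gives continuity. The map keeps the mass of each singleton in place and redistributes the mass of each non-singleton $A$ according to $m'(\cdot|A)$. For $\theta\in A$,
$$m'(\theta|A)=\frac{m'(\theta)}{m'(\theta)+\mathrm{Pl}'(A\setminus\theta)}\ge\sigma.$$
The claims follow. ∎

Put $\rho=1-(1-\alpha)\sigma<1$.

**Lemma 2.** Let $\mathcal H\subseteq V_L$, and suppose the subgraph $\mathcal G'$ induced on $V_F\cup\mathcal H$ is connected. Suppose that, from some time on, every follower hears exactly its neighbors in $\mathcal G'$, and every non-probabilistic leader in $\mathcal H$ hears somebody. Then the opinions in $\mathcal G'$ converge to p.m.f.s, and the limit is harmonic in $\mathcal G'$ at each follower.

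*Proof.* By Lemma 1, the largest value of $\omega$ in $\mathcal G'$ contracts by $\rho$ at each step. So the leaders in $\mathcal H$ converge geometrically. Up to a geometrically decaying error, the followers obey a fixed linear averaging recursion.

If $\mathcal H\ne\emptyset$, the follower block of this recursion has spectral radius below $1$, by connectivity. If $\mathcal H=\emptyset$, it is a primitive stochastic matrix. In both cases the opinions converge, and passing to the limit in the update gives harmonicity. ∎

## IV. Opinion Clusters with Opinion Leaders

Let $q$ be an odd prime. For $t\in\mathbb F_q$, put $\chi(t)=e^{2\pi\mathrm it/q}$ and $f(t)=1-\cos(2\pi t/q)$. Note that $\sqrt f=|1-\chi|/\sqrt2$ is subadditive. On $\mathbb F_q^2$ define
$$Q(u,v)=uv,\qquad\langle(u,v),(u',v')\rangle=uv'+u'v.$$
Thus $Q(x-y)=Q(x)+Q(y)-\langle x,y\rangle$. The *energy* of a probability measure $\mu$ on $\mathbb F_q^2$ is
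$$\mathrm{En}(\mu)=\sum_{x,y}\mu(x)\mu(y)f(Q(x-y)).$$

### A. Entropy Versus Energy

The uniform measure on an axis-parallel line has entropy $\log q$ and energy $0$. We show that a measure not concentrated on such a line cannot have this much entropy without paying in energy.

**Lemma 3.** There is an absolute constant $C_0\ge2$ such that the following holds for all large primes $q$. If $\mu$ gives every axis-parallel line mass at most $1-1/(200\log q)$, then
$$\mathsf H(\mu)\le\log q-1+D\,\mathrm{En}(\mu),\qquad D=C_0\log q.$$

*Proof.* Suppose the inequality fails.

*Step 1: $\mu$ is comparable to $1/q$ on a large set.* On the support of $\mu$, let
$$s(x)=\Big\lfloor\min\Big\{\log\frac1{q\mu(x)},\ \log q\Big\}\Big\rfloor.$$
Taking the minimum loses at most $1/(q^2\mu(x))$, and rounding loses at most $1$. Hence, under $\mu$,
$$\mathbb Es\ge\mathsf H(\mu)-\log q-2>D\,\mathrm{En}(\mu)-3.\tag{1}$$

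Let $\mu_a$ be the restriction of $\mu$ to $\{s=a\}$, and let $w_a$ be its mass. Then $\|\mu_a\|_2^2\le w_ae^{-a}/q$. The matrix $(\chi(Q(x-y)))_{x,y}$ is $q$ times a unitary matrix. So, if $\mathrm{En}_{ab}$ is the contribution of $\mu_a\otimes\mu_b$ to the energy,
$$w_aw_b\le\mathrm{En}_{ab}+q\|\mu_a\|_2\|\mu_b\|_2\le\mathrm{En}_{ab}+\sqrt{w_aw_b}\,e^{-(a+b)/2}.$$
Multiply by $a+b\le D$ and sum over $a+b\ge1$, using $\sum_a\sqrt{w_aw_{n-a}}\le1$. With $s'$ an independent copy of $s$, this gives
$$\mathbb E(s+s')_+\le D\,\mathrm{En}(\mu)+\sum_{n\ge1}ne^{-n/2}\le D\,\mathrm{En}(\mu)+4.$$
Comparison with (1) yields
$$\mathrm{En}(\mu)<10/D.\tag{2}$$
It also yields $\mathbb E|s+s'|=2\mathbb E(s+s')_+-2\mathbb Es\le34$. By Jensen's inequality, $|\mathbb Es|\le17$ and $\mathbb E|s+\mathbb Es|\le34$, so $\mathbb E|s|\le51$.

Therefore $A=\{|s|\le102\}$ has mass at least $1/2$. For large $q$ the truncation is inactive on $A$, so $e^{-103}\le q\mu\le e^{102}$ there. With $c_0=e^{-103}$,
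$$|A|\ge c_0q,\qquad\mu(x)\ge c_0/q\quad(x\in A).\tag{3}$$

*Step 2: half of $A$ lies on a line.* Let $X,X',Y,Y'$ be independent with the uniform law $\nu$ on $A$. By (3), $\nu\le\mu/c_0^2$, so $\mathrm{En}(\nu)\le10/(c_0^4D)$. Put
$$g(z)=\mathbb Ef(\langle z,Y-Y'\rangle)=1-|\mathbb E\chi(\langle z,Y\rangle)|^2.$$
The function $\sqrt g$ is subadditive. Parseval's identity gives $\sum_z(1-g(z))=q^2/|A|$, whence
$$|\{g\le1/2\}|\le2q/c_0.\tag{4}$$
The identity
$$\langle X-X',Y-Y'\rangle=Q(X-Y')+Q(X'-Y)-Q(X-Y)-Q(X'-Y')$$
gives $\mathbb Eg(X-X')\le16\,\mathrm{En}(\nu)$. Let $\gamma=320/(c_0^4D)$ and $P=\{g\le\gamma\}$. By Markov's inequality, $P$ contains half of some translate of $A$. So $|P|\ge c_0q/2$, and also $0\in P$.

Take $T=\lceil9/c_0^2\rceil$. For large $q$ we have $T^2\gamma\le1/2$, so $TP\subseteq\{g\le1/2\}$. We also have $T(|P|-1)>2q/c_0$. By (4) and Kneser's theorem, $TP$ is invariant under translation by some $z_0\ne0$, and so it contains $\mathbb F_qz_0$. Averaging $1-g$ over this line gives
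$$\mathbb P\big(\langle z_0,Y\rangle=\langle z_0,Y'\rangle\big)\ge1/2.$$
Hence some level line $\Lambda$ of $\langle z_0,\cdot\rangle$ has $|A\cap\Lambda|\ge|A|/2\ge c_0q/2$.

*Step 3: the line forces energy.* Write $\Lambda=\{x_0+tz:t\in\mathbb F_q\}$. For a given $y$, consider
$$Q(x_0+tz-y)=t^2Q(z)+t\langle z,x_0-y\rangle+Q(x_0-y).$$
This polynomial in $t$ is constant only if $\Lambda$ is axis-parallel and $y\in\Lambda$. So it is non-constant for a set of $y$ of $\mu$-mass at least $1/(200\log q)$.

For such a $y$ it takes each value at most twice. At most $c_0q/4$ points of $\Lambda$ then give a residue in $[-c_0q/20,c_0q/20]$, which leaves at least $c_0q/4$ points of $A\cap\Lambda$. By (3),
$$\sum_x\mu(x)f(Q(x-y))\ge c_1:=\frac{c_0^2}4\Big(1-\cos\frac{\pi c_0}{10}\Big).$$
Thus $\mathrm{En}(\mu)\ge c_1/(200\log q)$. This contradicts (2) for $C_0=2000/c_1$. ∎

### B. A Fourier Estimate

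For $u,v\in\mathbb F_q^N$, let
$$w(u,v)=\exp\Big(-\beta\sum_{i<j}f\big((u_i-u_j)(v_i-v_j)\big)\Big).$$

**Lemma 4.** Let $N$ be large. Let $q\ge N$ be a prime with $\log q\le N^{1/12}$ and $N\beta\ge\max\{25,4C_0\}\log q$. Take two partitions of $V$ into $N-r$ blocks, where $r\le N^{1/12}$. Let $U,W\subseteq\mathbb F_q^N$ consist of the vectors constant on the blocks of the first and second partition, respectively. Then
$$\sum_{u\in U,\ v\in W\text{ non-constant}}w(u,v)\le q^{N-r}.$$

*Proof.* Put $\delta=1/(25\log q)$. Call a non-constant vector *thin* if it takes one value on at least $(1-\delta)N$ coordinates.

*Step 1: one vector is thin.* Suppose $u$ equals $u_0$ exactly outside a set $S$ of size $s\in[1,\delta N]$. There are at most $N^sq^{s+1}\le q^{3s}$ such vectors.

Fix $v$ on those of its blocks that meet $S$. Choose one vertex $j$ in each remaining block. There are at least $N-r-s\ge N/2$ of these. In $w$, keep only the factors joining $S$ to the chosen vertices. By Hölder's inequality, the sum over each $v_j$ is
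$$\sum_t\prod_{i\in S}e^{-\beta f((u_i-u_0)(v_i-t))}\le\sum_te^{-\beta sf(t)}\le q\,\frac{1+e^{-2\beta s}}2\le q\,e^{-0.4\min\{\beta s,1\}}.$$
The middle inequality uses convexity, since $f\in[0,2]$ has mean $1$. Hence
$$\sum_{v\in W}w(u,v)\le q^{N-r}e^{-0.2\min\{N\beta s,N\}}\le q^{N-r-5s}.$$
Sum over $u$, and treat thin $v$ symmetrically. The total contribution is at most $4q^{N-r-2}$.

*Step 2: neither vector is thin.* Drop the constraints $u\in U$ and $v\in W$. View the remaining pairs as sequences $x_i=(u_i,v_i)$ in $\mathbb F_q^2$. They form a permutation-invariant set $\mathcal X$.

Let $\bar f(x)$ be the average of $f(Q(x_i-x_j))$ over $i<j$. Since $N\beta\ge4D$, the contribution is at most $Z=\sum_{x\in\mathcal X}e^{-DN\bar f(x)}$. Let $X$ have law $e^{-DN\bar f}/Z$ on $\mathcal X$. Then $X$ is exchangeable, and
$$\log Z=\mathsf H(X)-DN\,\mathbb E\bar f(X).\tag{5}$$

The numbers $h_j=\mathsf H(X_{j+1}|X_1,\dots,X_j)$ are non-increasing and lie in $[0,2\log q]$. With $J=\lceil\sqrt N\rceil$, some $j<J$ therefore satisfies
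$$I(X_{j+1};X_{j+2}\mid X_1,\dots,X_j)=h_j-h_{j+1}\le2\log q/J.$$
Given $X_1,\dots,X_j$, let $\kappa$ be the conditional law of $(X_{j+1},X_{j+2})$, and let $\mu$ be its common marginal. Let $\tau$ be the total variation distance between $\kappa$ and $\mu\otimes\mu$. By Pinsker's inequality, $\mathbb E\tau\le\sqrt{\log q/J}$.

In every element of $\mathcal X$, each $u_i$ differs from more than $\delta N$ other coordinates. By conditional exchangeability, $\kappa(u\ne u')\ge\delta-j/N\ge\delta/2$. The same holds for $v$.

If $\tau\le\delta/4$, both of these probabilities are at least $\delta/4$ under $\mu\otimes\mu$. Every axis-parallel line then has $\mu$-mass at most $1-\delta/8$, so Lemma 3 applies. If $\tau>\delta/4$, we use $\mathsf H(\mu)\le2\log q$. In both cases
$$\mathsf H(\mu)\le\log q-1+D\,\mathrm{En}(\mu)+4(\log q+1)\tau/\delta.$$
Moreover, $\mathbb E\,\mathrm{En}(\mu)\le\mathbb E\bar f(X)+2\mathbb E\tau$. Taking expectations,
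$$h_j\le\log q-1+D\,\mathbb E\bar f(X)+O\big(N^{-1/4}\log^{5/2}q\big).$$
The error term is $O(N^{-1/24})$. Since $\mathsf H(X)\le2J\log q+Nh_j$, equation (5) gives $Z\le q^Ne^{-N/2}$ for large $N$.

Finally, $r\log q\le N^{1/6}$, so $4q^{-2}+q^re^{-N/2}\le1$. ∎

### C. Consensus or Fragmentation

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $\mathcal G$ be a $\beta$-noisy network on $N\ge2$ agents, and let $L\ge2$ satisfy
$$CL\log N\le\min\{N\beta,\ N^{1/12}\}.$$
Then, with probability at least $1-N^{-L}$, the graph is connected and the following holds for every $S\subseteq V$ with $2\le|S|\le L$. Every non-constant function $V\to\mathbb R^n$ that is harmonic outside $S$ takes at least $N+2-|S|$ distinct values.

*Proof.* Composing with a linear functional that separates the values reduces the claim to $n=1$. Connectivity follows from the claim, because a disconnected graph has a two-valued harmonic function.

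Choose a prime $q\in[N^{4L},2N^{4L}]$. For large $C$, the hypotheses of Lemma 4 hold for every $r<L$.

A counterexample with $|S|=r+1$ is constant on the blocks of some partition into $N-r$ blocks. Fix $S$ and this partition. Let $W\subseteq\mathbb F_q^N$ be the vectors constant on its blocks, and let $U$ be the vectors constant on $S$. Both spaces have the form required in Lemma 4. Let $R$ count the non-constant $v\in W$ such that $u^T\Delta v=0$ for all $u\in U$.

The counterexample solves a linear system with integer coefficients. We may therefore replace it by a solution with $v_1=0$ whose entries are integers with greatest common divisor $1$. This solution is non-constant modulo $q$. Since $\mathbf 1^T\Delta=0$, it is counted by $R$, and so are all $av+b\mathbf 1$ with $a\ne0$. Thus a counterexample forces $R\ge q(q-1)$.

A link indicator satisfies $|\mathbb E\chi(a_{ij}t)|^2=1-2\operatorname{Var}(a_{ij})f(t)\le e^{-2\beta f(t)}$. Also,
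$$u^T\Delta v=\sum_{i<j}a_{ij}(u_i-u_j)(v_i-v_j).$$
Independence gives $|\mathbb E\chi(u^T\Delta v)|\le w(u,v)$. Hence
$$\mathbb ER=q^{-(N-r)}\sum_{v\in W\text{ non-constant}}\ \sum_{u\in U}\mathbb E\chi(u^T\Delta v)\le q+1.$$
Here the constant $u$ contribute at most $q$, and Lemma 4 bounds the rest. By Markov's inequality, a counterexample exists with probability at most $2/q$.

There are at most $\sum_{r<L}N^{r+1}N^{2r}\le2N^{3L-2}$ choices of $S$ and the partition. A union bound completes the proof. ∎

A non-probabilistic leader's limit depends on the network. Theorem 1 holds for all boundary values at once, so it applies to such leaders too.

**Corollary 1 (General DST Opinions).** On the event of Theorem 1, let $\varepsilon\ge1$. Choose any $\ell$ leaders, $2\le\ell\le L$, and any initial opinions in $\mathcal K$. Then all opinions converge, and the agents either reach a consensus or form at least $N+2-\ell$ clusters. In particular, with two leaders, either all agents agree in the limit or no two do.

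*Proof.* Apply Lemma 2 with $\mathcal H=V_L$, and then Theorem 1 with $S=V_L$. ∎

## V. Effect of Bounded Confidence

In this section $\mathcal G=\mathcal G(N,p)$, with $Np(1-p)/\log N\to\infty$. The parameters $\alpha$, $\varepsilon$, and $\mathcal K$ are fixed. The leaders are agents $1,\dots,L$, with $L$ fixed, and they hold fixed p.m.f.s $y_1,\dots,y_L\in\mathcal K$. The followers' initial opinions are i.i.d. with a fixed law $\lambda_0$ on $\mathcal K$, independently of $\mathcal G$.

Two standard facts hold w.h.p.

**(G1)** Every agent $i$ has $d_i=(1+o(1))Np$ neighbors in $V_F$, by Chernoff's bound.

**(G2)** All non-trivial eigenvalues of the random walk on the subgraph induced on $V_F$ are $o(1)$ [20].

### A. The Followers Gather

Let $\mathcal B(x)$ be the closed ball of radius $\varepsilon$ about $x$. Without leaders, the mean-field update on $\operatorname{supp}\lambda_k$ is
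$$\Phi_k(x)=\alpha x+\frac{1-\alpha}{\lambda_k(\mathcal B(x))}\int_{\mathcal B(x)}\mathcal C(x',x')\,d\lambda_k(x'),$$
and $\lambda_{k+1}$ is the image of $\lambda_k$ under $\Phi_k$.

**Definition 3 (Cohesive Followers).** The law $\lambda_0$ is *cohesive at $\varepsilon$* if, for some $k_0$,

**(a)** $\operatorname{supp}\lambda_{k_0}$ has diameter less than $\varepsilon$, and

**(b)** for $k<k_0$, every sphere of radius $\varepsilon$ centered in $\operatorname{supp}\lambda_k$ is $\lambda_k$-null.

After time $k_0$, the diameter contracts by $\alpha$ at each step. By Lemma 1, $\sup\omega$ contracts by $\rho$, and the mean moves by at most $\sup\omega$. So the supports shrink to a p.m.f. $c$, which we call the *center*. Any law whose support has diameter less than $\varepsilon$ is cohesive. If it is also carried by p.m.f.s, its center is its mean.

**Lemma 5.** If $\lambda_0$ is cohesive, there is a time $k_1\le\sqrt N$ at which, w.h.p., all followers are within $o(1)$ of $c$.

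*Proof.* Put $\xi_{i,0}=m_{i,0}$ and $\xi_{i,k+1}=\Phi_k(\xi_{i,k})$. The $\xi_{i,k}$ are i.i.d. with law $\lambda_k$, independently of $\mathcal G$. We show by induction that $\eta_k=\max_{i\in V_F}\|m_{i,k}-\xi_{i,k}\|\to0$ in probability for each fixed $k$.

Let $\mathcal S_\gamma(x)$ be the shell of points whose distance from $x$ lies in $[\varepsilon-\gamma,\varepsilon+\gamma]$. By compactness and Definition 3, $\lambda_k(\mathcal S_\gamma(x))\to0$ as $\gamma\to0$, uniformly on $\operatorname{supp}\lambda_k$. Also $\lambda_k(\mathcal B(x))$ is bounded away from zero there.

Condition on $\mathcal G$ and on $x=\xi_{i,k}$. Consider the three functions $\mathbf 1_{\mathcal B(x)}(x')$, $\mathbf 1_{\mathcal B(x)}(x')\,\mathcal C(x',x')$, and $\mathbf 1_{\mathcal S_\gamma(x)}(x')$. Average them over $x'=\xi_{j,k}$, where $j$ runs over the follower neighbors of $i$. By Hoeffding's inequality, (G1), and a union bound, w.h.p. these averages are within $o(1)$ of their integrals for all $i$.

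When $\eta_k\le\gamma/2$, the set heard by $i$ differs from the neighbors with $\xi_{j,k}\in\mathcal B(x)$ only in the shell and in at most $L$ leaders. Use the uniform continuity of $\mathcal C$, and let $N\to\infty$ and then $\gamma\to0$. This gives $\eta_{k+1}\to0$.

Finally, let $k_1\to\infty$ slowly enough. ∎

### B. The Followers Drift

**Definition 4 (Mean Shift Path).** A *path* from $c$ is a Lipschitz curve with $z(0)=c$ and, for almost every $t\ge0$,
$$\dot z=\sum_{a=1}^L\varphi_a(t)\,(y_a-z).\tag{6}$$
Here $\varphi_a\in[0,1]$ equals $1$ when $\|z-y_a\|<\varepsilon$ and $0$ when $\|z-y_a\|>\varepsilon$. The leaders are *regular* for $(c,\varepsilon)$ if

**(a)** the path from $c$ is unique and converges to a point $z_*$ with $\|z_*-y_a\|\ne\varepsilon$ for all $a$, and

**(b)** $\sum_ar_ay_a\ne0$ for every non-zero rational vector $r$ with $\sum_ar_a=0$.

Up to a change of speed, (6) is the mean shift flow [16] for the points $y_a$. For regular leaders, put
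$$\mathcal H=\{a:\|z_*-y_a\|<\varepsilon\}.$$
If $\mathcal H\ne\emptyset$, then (6) shows that $z_*$ is the average $\bar y_{\mathcal H}$ of these leaders' opinions.

**Proposition 1.** For each $(c,\varepsilon)$, Lebesgue-almost every $(y_1,\dots,y_L)$ is regular.

*Proof.* Work in the affine hull of the p.m.f.s. Discard the null set of $y$ for which (b) fails, or for which $\|y_a-\bar y_I\|=\varepsilon$ for some $a$ and some non-empty $I$. By translation invariance and Fubini's theorem, it suffices to fix a remaining $y$ and prove (a) for almost every $c$.

The right side of (6) is upper semicontinuous, with compact convex values and linear growth. So paths exist, and the set reachable from $c$ at a given time is connected [21].

The vector $(1-\varphi_a)(z-y_a)$ is a subgradient of the convex function $\frac12(\|z-y_a\|^2-\varepsilon^2)_+$. By monotonicity of subgradients, any two paths satisfy
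$$\frac d{dt}\|z-z'\|^2\ge-2L\|z-z'\|^2.$$
Hence $z(0)=\Psi_t(z(t))$ for a Lipschitz map $\Psi_t$. By the area formula, for almost every $c$ the reachable set $\Psi_t^{-1}(c)$ is countable for all rational $t$. Being connected, it is a single point. This proves uniqueness.

The map $\Psi_t$ sends the spheres $\|z-y_a\|=\varepsilon$ to null sets. By Fubini's theorem, for almost every $c$ the path avoids these spheres at almost all times. At such times, the derivative of $\frac12\sum_a\min\{\|z-y_a\|^2,\varepsilon^2\}$ is $-\|\dot z\|^2$. So there are times $t_n\to\infty$, off the spheres, with $\dot z(t_n)\to0$ and with one common set $I$ of leaders in range.

If $I=\emptyset$, the path is at rest from $t_1$ on. Otherwise $z(t_n)\to\bar y_I$, which lies on none of the spheres. Near this point (6) reads $\dot z=|I|(\bar y_I-z)$, so the path converges to it. ∎

### C. The Number of Opinion Clusters

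**Theorem 2.** In the setting of this section, suppose that

**(a)** $\lambda_0$ is cohesive at $\varepsilon$, with center $c$, and

**(b)** the leaders are regular for $(c,\varepsilon)$.

Then the following hold w.h.p.

**(i)** For fixed $t>0$, all followers are within $o(1)$ of $z(t)$ at time $\lfloor Nt/(1-\alpha)\rfloor$.

**(ii)** The confidence graph is constant after $O(N)$ steps. All opinions converge, and every follower's limit is within $o(1)$ of $z_*$.

**(iii)** The number of opinion clusters is exactly
$$\begin{cases}L+1,&\mathcal H=\emptyset\quad\text{(the followers form their own cluster)},\\ L,&|\mathcal H|=1\quad\text{(the followers join that leader)},\\ N,&|\mathcal H|\ge2\quad\text{(no two agents agree)}.\end{cases}$$

*Proof.* Work on the events of (G1), (G2), and Lemma 5. All error terms below are uniform in $k\ge k_1$.

*Step 1: the followers stay together.* Let $P$ be the lazy random walk on $V_F$ with holding probability $\alpha$. Let $\pi_i\propto d_i$ be its stationary law, and put $\Pi=\mathbf 1\pi^T$. By (G1) and (G2), the maximum row sum norm satisfies
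$$\|P^n-\Pi\|_\infty\le\min\Big\{2,\ 2\sqrt N\Big(\frac{1+\alpha}2\Big)^n\Big\}.$$
These norms sum to $O(\log N)$.

As long as all links between followers are heard, the vector $\mathbf m_k$ of their opinions obeys
$$\mathbf m_{k+1}=P\mathbf m_k+\mathbf e_k+\mathbf g_k,\qquad e_{i,k}=\frac{1-\alpha}{|\mathcal N_{i,k}|}\sum_{a\in\mathcal N_{i,k}\cap V_L}(y_a-\bar m_{i,k}).$$
Here $\bar m_{i,k}$ is the average opinion of the follower neighbors of $i$, and $\mathbf g_k$ collects the differences $\mathcal C(m_{j,k},m_{j,k})-m_{j,k}$.

We have $\|e_{i,k}\|=O(1/(Np))$. By Lemmas 1 and 5, $\|g_{i,k}\|\le o(1)\rho^{k-k_1}$. Put $z_k=\pi^T\mathbf m_k$. Unrolling the recursion gives
$$\max_{i\in V_F}\|m_{i,k}-z_k\|\le o(1)+O\Big(\frac{\log N}{Np}\Big)=o(1).\tag{7}$$
By induction, all links between followers are heard and (7) holds for every $k\ge k_1$.

*Step 2: the drift.* Let $\varphi_{a,k}$ be the fraction of leader $a$'s follower neighbors who hear it. By (G1), $\pi_i/|\mathcal N_{i,k}|=(1+o(1))/(N^2p)$. Together with (7), this gives
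$$z_{k+1}-z_k=\frac{1-\alpha}N\Big[\sum_a\varphi_{a,k}(y_a-z_k)+o(1)\Big]+\pi^T\mathbf g_k.\tag{8}$$
The norms of the last terms sum to $o(1)$. By (7), $\varphi_{a,k}=1$ if $\|z_k-y_a\|<\varepsilon-o(1)$, and $\varphi_{a,k}=0$ if $\|z_k-y_a\|>\varepsilon+o(1)$.

Rescale time by $t=(1-\alpha)(k-k_1)/N$, and take any sequence of realizations with $N\to\infty$. By the Arzelà–Ascoli theorem and weak-* compactness, along a subsequence the interpolated $z_k$ converge locally uniformly and the $\varphi_{a,k}$ converge weak-*. By (8), the limit is a path from $c$. Uniqueness of the path and (7) prove (i).

*Step 3: the confidence graph freezes.* Choose $\gamma>0$ with $\big|\|z_*-y_a\|-\varepsilon\big|>3\gamma$ for all $a$. By Step 2, $\|z_{k_2}-z_*\|\le\gamma$ at some time $k_2=O(N)$.

While $\|z_k-z_*\|\le2\gamma$, the followers hear exactly their neighbors in $V_F\cup\mathcal H$. Equation (8) then becomes
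$$z_{k+1}-z_*=\Big(1-\frac{(1-\alpha)|\mathcal H|}N\Big)(z_k-z_*)+o(1/N)+\pi^T\mathbf g_k.$$
The $o(1/N)$ term is absent when $\mathcal H=\emptyset$, because then $\mathbf e_k=0$. By induction, $\|z_k-z_*\|\le\gamma+o(1)$ for all $k\ge k_2$. Lemma 2 gives convergence. Since $\gamma$ can be arbitrarily small, (ii) follows.

*Step 4: counting.* The leaders' opinions are distinct by Definition 4(b). If $|\mathcal H|\le1$, the limit is constant on $V_F\cup\mathcal H$, by the maximum principle. If $\mathcal H=\emptyset$, this constant is near $z_*$ and so differs from every $y_a$.

Now let $|\mathcal H|\ge2$. The set $\mathcal H$ is deterministic, so the subgraph induced on $V_F\cup\mathcal H$ is an ER graph. It satisfies the conclusion of Theorem 1 w.h.p. For $a\in\mathcal H$, let $v_a$ be the function on this subgraph that is harmonic on $V_F$, equals $1$ at $a$, and vanishes on $\mathcal H\setminus\{a\}$. Its values are rational, and follower $i$ converges to $\sum_{a\in\mathcal H}v_a(i)y_a$.

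By Theorem 1, $v_a$ takes at least $|V_F|+2$ values. So it is injective on $V_F$ and avoids $0$ and $1$ there. The $N$ limits are therefore rational convex combinations of $y_1,\dots,y_L$ with pairwise different coefficient vectors. By Definition 4(b), they are distinct. ∎

#### 1) Single Opinion Leader

**Corollary 2.** In the setting of this section, let $L=1$, and let $\lambda_0$ be cohesive at $\varepsilon$ with center $c$. Then w.h.p. the agents reach a consensus at $y_1$ if $\varepsilon>\|c-y_1\|$, and they form two clusters if $\varepsilon<\|c-y_1\|$.

*Proof.* In the first case the path runs straight to $y_1$. In the second it is constant. Apply Theorem 2. ∎

#### 2) Two Opinion Leaders

**Corollary 3.** In the setting of this section, let $L=2$ and $y_1\ne y_2$, and let $\lambda_0$ be cohesive at $\varepsilon$ with center $c$. Label the leaders so that $\|c-y_1\|\le\|c-y_2\|$. Put
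$$\varepsilon_1=\|c-y_1\|,\qquad\varepsilon_2=\max\big\{\varepsilon_1,\ \operatorname{dist}(y_2,[c,y_1])\big\}.$$
Then w.h.p. there are

**(i)** $3$ clusters if $\varepsilon<\varepsilon_1$;

**(ii)** $2$ clusters if $\varepsilon_1<\varepsilon<\varepsilon_2$, with all followers at $y_1$;

**(iii)** $N$ clusters if $\varepsilon>\varepsilon_2$, with all followers within $o(1)$ of $(y_1+y_2)/2$.

*Proof.* In case (i) the path is constant. In case (ii) it runs along $[c,y_1]$ and never meets $\mathcal B(y_2)$.

In case (iii) the segment meets the interior of $\mathcal B(y_2)$. Either the path starts in that interior, or it reaches the boundary in finite time at a point $z$ with $(y_1-z)\cdot(y_2-z)>0$. In the latter case it enters the interior for every value of $\varphi_2$. It is then interior to both balls. So is the midpoint of $y_1$ and $y_2$, and by convexity the path runs straight to that midpoint.

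The leaders are thus regular in each case, and Theorem 2 applies. ∎

## VI. Discussion

***An Example.*** Let $|\Theta|=2$, and identify a p.m.f. with $m(\theta_1)$. Take followers uniform on $[0.45,0.55]$ and leaders at $0.7$ and $0.2$. W.h.p. there are $3$ clusters for $0.1<\varepsilon<0.2$, then $2$ for $0.2<\varepsilon<0.3$, and $N$ for $\varepsilon>0.3$. A minimum at intermediate confidence was seen in the seven-agent simulations of [1].

***Sharpness of Theorem 1.*** The count $N+2-\ell$ is attained when $\ell-1$ leaders share one p.m.f. and the last holds another.

The order $\log N/N$ of the noise is necessary. Fix $\eta>0$. If $Np\le(1-\eta)\log N$, the graph $\mathcal G(N,p)$ is w.h.p. disconnected. If $N(1-p)\le(1-\eta)\log N$, then w.h.p. many vertices are adjacent to all others, and any two such followers have the same limit.

The theorem also shows that the follower clusters constructed in [1] are fragile on large networks. Take any network with two leaders, and flip each pair with probability a large constant times $\log N/N$. With unrestricted confidence, w.h.p. no two agents then agree unless all do.

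***Scope.*** Fragmentation here means failure of exact equality, as in the definition of a cluster in [1]. In Theorem 2 the followers' limits are also close to one another, in line with [6].

Our constant $C$ is very large, so the results are asymptotic. Theorem 2 does not cover non-probabilistic leaders or followers who split on their own. We have not determined the range of $\varepsilon$ in which the uniform law used in the experiments of [1] is cohesive.

## VII. Conclusion

On a sufficiently noisy network with unrestricted confidence, a few opinion leaders produce either a consensus or almost as many opinions as there are agents. Under bounded confidence on ER graphs, cohesive followers trace the mean shift flow of generic probabilistic leaders, and the end of that flow determines the number of clusters.

It remains open whether $Np(1-p)\ge(1+\eta)\log N$ suffices in Theorem 1 for ER graphs and fixed $L$. It is also open how the path changes when a leader's ignorance is resolved by followers who drift into its range.
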